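\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\One}{\textsc{One}}
\newcommand{\All}{\textsc{All}}

\title{The all-heads coin game without joint induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Let $w_{n,p}$ be the optimal winning probability in the all-heads
  game with $n$ coins of heads probability~$p$.  Pfaffelhuber showed
  that $w_{n,1/2-\delta}=\tfrac12-c_n\delta+O(\delta^2)$ for fixed~$n$
  as $\delta\to0^+$, where $c_n$ increases up to $n=5$, decreases
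  afterwards, satisfies a linear recursion for $n\ge7$, and has an
  explicit limit $L\approx1.7035$.  His proof combines a joint
  induction over four statements, exact values up to~$c_{12}$, and
  numerical tail estimates.  We give a short proof that needs none of
  these.  It rests on two one-line inductions for a linear recursion,
  whose solution is then seen to solve the nonlinear one.  We also
  include short proofs of his theorems for $p\ge\tfrac12$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{A note on authorship and verification.}
This note was written by an AI system, Claude.  The theorems are those
of Pfaffelhuber~\cite{Pf}; our contribution is a simpler proof.  No
result of~\cite{Pf} is assumed.  Unlike that paper, this one comes
without a formalization, but every step can be checked by hand.

\subsection{The game}

A player holds $n$ coins, which show heads independently with
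probability $p\in(0,1)$; put $q:=1-p$.  A round consists of tossing
all coins still in play and then removing a nonempty set of coins that
show heads.  A round without heads loses the game, and removing the
last coin wins it.  We write $w_{n,p}$ for the probability of winning
under best play.

\paragraph{Relation to prior work.}
Games of this type go back to a question of Breitner about dice;
see~\cite{Br}.  Van Doorn~\cite{vD} studied the coin version with the
expected number of heads as payoff and found the optimal strategy for
$p\ge\tfrac12$.  Pfaffelhuber~\cite{Pf} determined $w_{n,p}$ for
$p\ge\tfrac12$, attributing the optimal strategy to a remark
in~\cite[\S10]{vD}.  His main result describes the first-order
coefficients~$c_n$ of $\tfrac12-w_{n,p}$ just below $p=\tfrac12$.  It
consists of Lemmas~4.5--4.7, Proposition~4.8, Corollary~4.9 and
Theorem~4.10 of~\cite{Pf}, which we collect in
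Theorem~\ref{thm:main}.  We know of no other proof.

The difficult part is to show that $c_n$ decreases from $n=5$ on
without falling below $c_3=\tfrac{27}{16}$.  In~\cite{Pf} this is
proved simultaneously with two further claims.  We separate the
claims by the standard guess-and-verify method of dynamic programming,
and then change three steps.
\begin{itemize}
\item \emph{Lower bound.}  The proof in~\cite{Pf} computes $c_{12}$
  exactly and shows, by bounding two infinite series and an infinite
  product, that the margin $c_{12}-c_3$ is never used up.  We use a
  quadratic lower bound for $2^n(c_n-c_3)$ that reproduces itself
  under the recursion; see~\eqref{eq:barrier}.  This is the main new
  step.
\item \emph{Decrease.}  The proof in~\cite{Pf} treats $7\le n\le12$ by
  exact computation and $n\ge13$ by a separate argument.  We show that
  each decrease forces the next; see~\eqref{eq:propagate}.  This
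  adapts the threshold argument used above the fair coin
  in~\cite[Lemma~1]{vD} and~\cite[Theorem~3.1]{Pf}.
\item \emph{Limit formulas.}  A telescoping sum, obtained from the
  textbook device of a summation factor~\cite[\S2.2]{GKP}, replaces
  dominated convergence.
\end{itemize}
The expansion in \S\ref{sec:expansion}, the centring
at~$\tfrac{27}{16}$ and the identity~\eqref{eq:identity} are taken
from~\cite{Pf}, as is the argument of Section~\ref{sec:fair}.  Their
proofs are included.

\subsection{The Bellman equation}

If a toss of $n$ coins shows $j$ tails, where $1\le j<n$, the player
may continue with any number $m$ of coins such that $j\le m<n$.  With
no tails the player can win at once.  Hence
\begin{equation}\label{eq:bellman}
  w_{n,p}=p^n+\sum_{j=1}^{n-1}\binom nj p^{n-j}q^j
  \max_{j\le m<n}w_{m,p}\qquad(n\ge1).
\end{equation}
Each value is determined by the earlier ones, so the solution is
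unique.  The weights in the sum add up to $1-p^n-q^n$.  We set
$w_{0,p}:=1$.

\subsection{Strategies \One{} and \All}

Strategy~\All{} removes all heads in every round.  Strategy~\One{}
removes a single head unless it can win at once.  Its winning
probability $a_n$ is therefore given by
\begin{equation}\label{eq:one}
  a_0=1,\qquad a_n=p^n+(1-p^n-q^n)\,a_{n-1}\qquad(n\ge1).
\end{equation}

\subsection{Outline}

Sections~\ref{sec:fair} and~\ref{sec:above} cover $p=\tfrac12$ and
$p>\tfrac12$.  Section~\ref{sec:below} proves the main theorem; from
those two sections it uses only Lemma~\ref{lem:telescope}.
Section~\ref{sec:numerics} evaluates~$L$, and
Section~\ref{sec:discussion} comments on the proof and on the scope of
the result.

\section{The fair coin: \texorpdfstring{$p=\tfrac12$}{p = 1/2}}
\label{sec:fair}

\begin{theorem}\label{thm:fair}
  Let $p=\tfrac12$ and $n\ge1$.  Every strategy that takes an
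  immediate win whenever one is available, such as \One{} or~\All,
  wins with probability $w_{n,1/2}=\tfrac12$.
\end{theorem}

\begin{proof}
  The first round wins with probability $2^{-n}$ and loses with the
  same probability.  Otherwise between $1$ and $n-1$ coins remain, and
  by induction the game is then won with probability~$\tfrac12$.  The
  same induction applies to~\eqref{eq:bellman}.
\end{proof}

\section{Above the fair coin: \texorpdfstring{$p>\tfrac12$}{p > 1/2}}
\label{sec:above}

\begin{theorem}\label{thm:above}
  Let $\tfrac12<p<1$.  Then \One{} is optimal, that is, $w_{n,p}=a_n$
  for all~$n$.  For $n\ge2$ we have $w_{n-1,p}<w_{n,p}$ and
  $w_{n-1,p}<p^n/(p^n+q^n)$.
\end{theorem}

\begin{proof}
  For $n\ge1$ let $D_n:=a_n-a_{n-1}=p^n-(p^n+q^n)a_{n-1}$.  Since
  $q<p$ and $a_n>0$,
  \[
    D_{n+1}>p\bigl(p^n-(p^n+q^n)a_n\bigr)=p\,(1-p^n-q^n)\,D_n .
  \]
  The factor $1-p^n-q^n$ is nonnegative and vanishes at $n=1$, so
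  $D_n>0$ for all $n\ge2$.  This gives both inequalities for~$a$.  As
  $(a_n)_{n\ge1}$ increases, inserting it into~\eqref{eq:bellman}
  produces~\eqref{eq:one}.  Thus $a_n=w_{n,p}$ by uniqueness.
\end{proof}

\subsection{The limit \texorpdfstring{$W(p)$}{W(p)}}

\begin{lemma}[Telescoping]\label{lem:telescope}
  Let $y_n=\alpha_n+(1-\beta_n)y_{n-1}$ for $n\ge n_0$, where
  $\alpha_n\ge0$ and $\beta_n\in[0,1]$ are summable.  Put
  $\Pi_k:=\prod_{m>k}(1-\beta_m)$.  Then $\Pi_k\to1$ and
  \[
    \lim_{n\to\infty}y_n=y_{n_0-1}\Pi_{n_0-1}
    +\sum_{k\ge n_0}\alpha_k\Pi_k .
  \]
  Truncating the series, or one of the products, after the index~$n$
  changes it by at most $\sum_{m>n}\alpha_m$, or $\sum_{m>n}\beta_m$,
  respectively.
\end{lemma}

\begin{proof}
  We have $\Pi_n\in[0,1]$ and $1-\Pi_n\le\sum_{m>n}\beta_m$, which
  gives $\Pi_n\to1$ and the error bounds.  Now sum
  $y_k\Pi_k-y_{k-1}\Pi_{k-1}=\alpha_k\Pi_k$ over $n_0\le k\le n$ and
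  let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:W}
  For $\tfrac12<p<1$ the limit $W(p):=\lim_n w_{n,p}$ exists, lies in
  $[p,1)$, and is given by the geometrically convergent series
  \[
    W(p)=\sum_{k\ge1}p^k\prod_{m>k}(1-p^m-q^m).
  \]
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:telescope} to~\eqref{eq:one}, noting that
  $\Pi_0=0$.  Monotonicity gives $W(p)\ge a_1=p$.  The sequence
  $1-a_n$ obeys the same recursion with $\alpha_n=q^n$, so
  $1-W(p)=\sum_{k\ge1}q^k\Pi_k>0$.
\end{proof}

\section{Below the fair coin: perturbation in
  \texorpdfstring{$\delta=\tfrac12-p$}{delta = 1/2 - p}}
\label{sec:below}

\subsection{The deficit and its first-order expansion}
\label{sec:expansion}

In terms of the deficit $\Delta_{n,p}:=\tfrac12-w_{n,p}$,
equation~\eqref{eq:bellman} reads
\begin{equation}\label{eq:deficit}
  \Delta_{n,p}=\frac{q^n-p^n}{2}
  +\sum_{j=1}^{n-1}\binom nj p^{n-j}q^j\min_{j\le m<n}\Delta_{m,p}
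  \qquad(n\ge1).
\end{equation}
In particular $\Delta_{n,p}$ has the sign of $q-p$, by induction.
Define $c_1,c_2,\dots$ by
\begin{equation}\label{eq:c}
  2^nc_n=2n+\sum_{j=1}^{n-1}\binom nj\min_{j\le m<n}c_m .
\end{equation}

\begin{proposition}\label{prop:expansion}
  For each fixed $n\ge1$, $\Delta_{n,1/2-\delta}=c_n\delta+O(\delta^2)$
  as $\delta\to0^+$.
\end{proposition}

\begin{proof}
  In~\eqref{eq:deficit} the first term is
  $2n\,2^{-n}\delta+O(\delta^2)$, and $p^{n-j}q^j=2^{-n}+O(\delta)$.
  By induction on~$n$, and because
  $|\min u_m-\min v_m|\le\max|u_m-v_m|$, the $j$th minimum equals
  $\delta\min_{j\le m<n}c_m+O(\delta^2)$.  Compare with~\eqref{eq:c}.
\end{proof}

\begin{example}\label{ex:small}
  The first six instances of~\eqref{eq:c} are
  \begin{align*}
    2c_1&=2, & c_1&=1,\\
    4c_2&=4+2c_1, & c_2&=\tfrac32,\\
    8c_3&=6+3c_1+3c_2, & c_3&=\tfrac{27}{16}=1.6875,\\
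    16c_4&=8+4c_1+6c_2+4c_3, & c_4&=\tfrac{111}{64}=1.7343\ldots,\\
    32c_5&=10+5c_1+10c_2+10c_3+5c_4,
      & c_5&=\tfrac{3555}{2048}=1.7358\ldots,\\
    64c_6&=12+6c_1+15c_2+20c_3+15c_4+6c_5,
      & c_6&=\tfrac{113337}{65536}=1.7293\ldots
  \end{align*}
  Thus $c_1<c_2<c_3<c_6<c_4<c_5$, and $c_6-c_3>\tfrac1{32}$.
\end{example}

\subsection{Collapse, lower bound, linear recursion, and limit}
\label{sec:main}

Put
\begin{align*}
  g_n&:=2+n+\tbinom n2+\tbinom n3,
    & B_n&:=2^{-n}g_n,\\
  h_n&:=(n-3)(12-n),
    & A_n&:=2^{-n}\Bigl(2n+nc_1+\tbinom n2c_2+\tbinom n3c_3\Bigr).
\end{align*}
The cubic terms cancel in $A_n-c_3B_n$, so that for all $n\ge1$
\begin{equation}\label{eq:identity}
  2^n\bigl(A_n-\tfrac{27}{16}B_n\bigr)
  =\tfrac{21}{16}\,n-\tfrac{27}{8}-\tfrac3{16}\tbinom n2
  =\tfrac3{32}\,h_n .
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
  The sequence defined by~\eqref{eq:c} has the following properties.
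  \begin{enumerate}[\rm(i)]
  \item $c_1<\dots<c_5$ and $c_5>c_6>c_7>\cdots$.  Moreover
    $c_n>\tfrac{27}{16}$ for all $n\ge4$.
  \item For $n\ge7$, the minimum $\min_{j\le m<n}c_m$ equals $c_j$ if
    $1\le j\le3$, and equals $c_{n-1}$ if $4\le j<n$.
  \item For $n\ge7$, $c_n=A_n+(1-B_n)c_{n-1}$.
  \item The limit $L:=\lim_n c_n$ exists and lies in
    $[\tfrac{27}{16},c_5]$.  For every $n_0\ge7$,
    \[
      L=c_{n_0-1}\prod_{m\ge n_0}(1-B_m)
        +\sum_{k\ge n_0}A_k\prod_{m>k}(1-B_m),
    \]
    where the products and the series converge geometrically.
  \end{enumerate}
\end{theorem}

The proof rests on a lemma about a linear recursion, in which no
minimum occurs.

\begin{lemma}\label{lem:key}
  Let $x_6>\tfrac13$ and
  \begin{equation}\label{eq:x}
    x_n=(1-B_n)\,x_{n-1}+2^{-n}h_n\qquad(n\ge7).
  \end{equation}
  Then $(x_n)_{n\ge6}$ is positive and strictly decreasing.
\end{lemma}

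\begin{proof}
  By Pascal's rule, $g_{n+1}-g_n=1+n+\binom n2$ lies strictly between
  $0$ and~$g_n$.  So $g_n$ increases and $B_n$ decreases.  Note that
  $B_7=\tfrac{65}{128}<1$ and $B_{10}=\tfrac{177}{1024}<\tfrac14$.

  \emph{Positivity.}  Since $h_7,h_8>0$, we have $x_7,x_8>0$ and
  $2^9x_9>h_9=18$.  This is the case $n=9$ of
  \begin{equation}\label{eq:barrier}
    2^nx_n>2n(n-8)\qquad(n\ge9).
  \end{equation}
  For $n\ge10$ we have $2(1-B_n)>\tfrac32$, so the bound for $n-1$
  gives
  \[
    2^nx_n>3(n-1)(n-9)+(n-3)(12-n)=2n(n-8)+(n-9).
  \]
  This proves~\eqref{eq:barrier}, and all $x_n$ are positive.

  \emph{Decrease.}  Let $d_n:=2^n(x_{n-1}-x_n)=g_nx_{n-1}-h_n$.  Then
  $d_7=65x_6-20>0$.  For $n\ge7$ we have $x_n>0$, $g_{n+1}>g_n$ and
  $h_{n+1}-h_n=14-2n\le0$, so
  \begin{equation}\label{eq:propagate}
    d_{n+1}>g_nx_n-h_n=g_n\bigl(x_{n-1}-2^{-n}d_n\bigr)-h_n
    =(1-B_n)\,d_n .
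  \end{equation}
  Hence all $d_n$ are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Define $\gamma_n:=c_n$ for $n\le6$ and
  $\gamma_n:=A_n+(1-B_n)\gamma_{n-1}$ for $n\ge7$.
  By~\eqref{eq:identity}, the numbers
  $x_n:=\tfrac{32}{3}\bigl(\gamma_n-\tfrac{27}{16}\bigr)$
  satisfy~\eqref{eq:x}, and $x_6>\tfrac13$ by Example~\ref{ex:small}.
  Lemma~\ref{lem:key} and the example now order the whole sequence:
  \[
    \gamma_1<\gamma_2<\gamma_3<\cdots<\gamma_8<\gamma_7<\gamma_6
    <\gamma_4<\gamma_5 .
  \]
  So $\gamma$ has properties (i) and~(ii), and it has~(iii) by
  definition.  For $n\ge7$, the right-hand side of~\eqref{eq:c}
  evaluated at~$\gamma$ is therefore
  \[
    2n+\sum_{j=1}^{3}\binom nj c_j+\gamma_{n-1}\sum_{j=4}^{n-1}\binom nj
    =2^nA_n+(2^n-g_n)\gamma_{n-1}=2^n\gamma_n .
  \]
  Thus $\gamma$ solves~\eqref{eq:c} for all~$n$, and $\gamma=c$.
  Finally, $A_n,B_n=O(n^3/2^n)$, so (iv) follows from (i), (iii) and
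  Lemma~\ref{lem:telescope}.
\end{proof}

\subsection{Shape of the optimal-value sequence near
  \texorpdfstring{$p=\tfrac12$}{p = 1/2}}

\begin{corollary}\label{cor:shape}
  Let $p=\tfrac12-\delta$.  For fixed $n\ge2$ and $\delta\to0^+$,
  \[
    w_{n-1,p}-w_{n,p}=(c_n-c_{n-1})\,\delta+O(\delta^2),
  \]
  and the coefficient of $\delta$ is positive for $n\le5$ and negative
  for $n\ge6$.  To first order, the only local extremum of
  $n\mapsto w_{n,p}$ at an index $n\ge2$ is thus a strict minimum at
  $n=5$.  Precisely, for every $N\ge6$ there is $\delta_N>0$ such that
  \[
    w_{1,p}>\dots>w_{5,p}<w_{6,p}<\dots<w_{N,p}
    \qquad(0<\delta<\delta_N).
  \]
\end{corollary}

\begin{proof}
  Combine Proposition~\ref{prop:expansion} with
  Theorem~\ref{thm:main}(i).
\end{proof}

\section{Numerical value of the limit}\label{sec:numerics}

None of the proofs above depends on this section.  Let
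$x_n=\tfrac{32}3(c_n-\tfrac{27}{16})$ and $x_\infty=\lim_n x_n$.  The
identities
\[
  T_n:=\sum_{k>n}B_k=\frac{n^3+6n^2+23n+48}{6\cdot2^n},\qquad
  H_n:=-\sum_{k>n}\frac{h_k}{2^k}=\frac{n^2-11n+12}{2^n}
\]
are checked by taking differences.  For $n\ge6$, sum
$x_{k-1}-x_k=B_kx_{k-1}-2^{-k}h_k$ over $k>n$ and use
$x_\infty\le x_{k-1}\le x_n$.  This gives
\begin{equation}\label{eq:enclosure}
  (1-T_n)\,x_n-H_n\;\le\;x_\infty\;\le\;\frac{x_n-H_n}{1+T_n}.
\end{equation}
From $x_6=\tfrac{915}{2048}$, recursion~\eqref{eq:x} yields the
following rounded values.
\begin{center}
\footnotesize
\begin{tabular}{*{10}{c}}
\toprule
$n$ & 7 & 8 & 9 & 10 & 11 & 12 & 13 & 14 & 15\\
\midrule
$x_n$ & .376148 & .316156 & .270421 & .237350 & .214253
      & .198561 & .188154 & .181402 & .177109\\
\bottomrule
\end{tabular}
\end{center}
Rounding errors are not amplified, since $0<1-B_n<1$.  Hence
$0.17710<x_{15}<0.17712$, and \eqref{eq:enclosure} gives
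$0.17029<x_\infty<0.17049$.  Therefore
\[
  1.70346<L<1.70349 .
\]
This agrees with the twenty-decimal numerical value reported
in~\cite{Pf}.  We have not recomputed the further digits;
\eqref{eq:enclosure} encloses $L$ to any desired accuracy as $n$ grows.

\section{Discussion}\label{sec:discussion}

\emph{(a) Why the lower bound holds.}  The margin $L-c_3\approx0.016$
is small, which suggests that accurate estimates are needed.  After
multiplication by~$2^n$, crude ones suffice.  From $n=10$ on, each
step multiplies $2^nx_n$ by more than~$\tfrac32$ and subtracts at
most~$n^2$.  A lower bound with leading term $2n^2$ can survive this,
because $\tfrac32\cdot2-1=2$.  Matching the value $h_9=18$ then leads
to $2n(n-8)$.

\emph{(b) The shape is a first-order statement.}  In
Corollary~\ref{cor:shape}, $\delta_N$ cannot be chosen independently
of~$N$.  Indeed, fix $p<\tfrac12$ and suppose that $w_{n,p}$ is
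nondecreasing for $n\ge M$, where $M\ge1$.  For $n>M$,
equation~\eqref{eq:bellman} then gives
\[
  w_{n,p}-w_{n-1,p}\le\sum_{j=0}^{M-1}\binom nj p^{n-j}q^j-q^nw_{M,p}.
\]
The sum is $O(n^Mp^n)=o(q^n)$ and $w_{M,p}>0$, so the right-hand side
is eventually negative, a contradiction.  Van Doorn~\cite{vD} proves
the analogous statement for the expected number of heads.

\end{document}
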